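# Eigenvalue Bounds for Efficient Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study upper bounds for the branch and bound (B&B) search for a parent set with the largest posterior probability. Suzuki's bound for strongly regular Dirichlet priors allows extra parents to predict the child without error, so it is loose on noisy data. We give two tighter bounds. The first multiplies it by a factor that is computed once, and is valid exactly when the hyperparameters sum to at least 1/2. The second uses eigenvalues to control the likelihoods of all parent sets simultaneously. It holds for every data set and is computable in polynomial time. On sparse data with a polynomially large sample, and with high probability, it makes the exact search polynomial when the true parents have boundedly many states. For the Jeffreys prior, it then equals the maximum that it bounds at the true parent set. On one such family, with $N$ candidates and $k$ true parents, the search visits $O(N^{k+1})$ sets. It visits $2^N$ sets with Suzuki's bound, and $2^{N^{1-o(1)}}$ with any bound based on counts, including the full instantiation counts of Correia, Cussens and de Campos (2020).

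## 1 Introduction

In this paper, we consider how to find, from $n$ samples, the parents of a variable in a Bayesian network (BN) of maximum posterior probability [3]. With $N$ candidate variables there are $2^N$ parent sets. An exact search is therefore feasible only if most of them can be discarded unseen.

The B&B technique discards all supersets of a set $\Pi$ when an upper bound on their scores does not exceed a score already obtained. Suzuki used it for the description length in 1996 [12], and de Campos and Ji gave a bound for the BDeu score in 2011 [5]. Suzuki [13] then derived a tighter bound $Q_{***}$ for strongly regular priors, which include the Jeffreys and K2 priors. That is the theorem we improve.

Suzuki and Kawahara [14] treated quotient scores. For BDeu, Correia, Cussens and de Campos [4] obtained stronger bounds by using the counts of the full instantiations of all the candidates. Their work is the closest to ours, and their likelihood argument carries over to strongly regular priors. For penalized likelihood scores, there are also entropy-based rules [6] and recent methods based on submodularity [15].

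The bounds of [4, 5, 13] share a limitation. They do not examine which splits of the samples the remaining variables can actually produce, so they must allow for a split that fits the noise. We show that an eigenvalue computation can rule out all such splits at once.

We make three contributions:

1. A closed-form bound that is strictly below $Q_{***}$ whenever the child is not a function of the candidates in the data, together with its exact range of validity (Theorems 1 and 2).
2. An eigenvalue bound that holds for all data and all strongly regular priors (Theorem 3). On sparse data with enough samples, it is exact for the Jeffreys prior and gives a polynomial-time search (Theorems 4 and 5). We assume neither independence among the candidates, nor faithfulness, nor a minimum effect size.
3. A proof that no bound based on counts has this property (Theorem 6).

Section 2 fixes the notation and reviews the existing bounds. Section 3 derives the new bounds. Section 4 compares their efficiency with that of the existing ones. Section 5 states the limitations and some open problems.

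## 2 Preliminaries

This section collects the definitions and known facts that we use. Logarithms are natural, $0\log 0=0$, and $(a)_c=a(a+1)\cdots(a+c-1)$ with $(a)_0=1$.

### 2.1 Bayesian Networks

A BN factorizes a joint distribution into the conditional distributions of each variable given its parents in a directed acyclic graph. We assume complete data, a uniform prior over the structures, and independent Dirichlet priors over the parameters. The posterior probability of a structure is then proportional to a product of local scores, one for each variable.

We fix a variable $X$ with values $1,\dots,\alpha$ $(\alpha\ge2)$ and a set $V$ of $N$ candidate parents. The value of $X$ in sample $i$ is $x_i$.

### 2.2 Local Scores

A set $S\subseteq V$ partitions the samples $\{1,\dots,n\}$ into nonempty *cells*, two samples sharing a cell when they agree on $S$. We denote this partition by $\mathcal P(S)$ and its number of cells by $m(S)$. The cells of $V$ are called *atoms*. We write $m=m(V)$, and $m_Y$ for the number of atoms in a cell $Y$.

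Strong regularity [13] means that the Dirichlet hyperparameters do not change when a parent set is enlarged. Starting from the empty set, they are thus constants $a_1,\dots,a_\alpha>0$. We put $A=\sum_x a_x$. The Jeffreys prior has $a_x=1/2$, and the K2 prior has $a_x=1$.

For a nonempty set $C$ of samples, let $c_x(C)$ count the $i\in C$ with $x_i=x$, and define

$$q(C)=\frac{\prod_x (a_x)_{c_x(C)}}{(A)_{|C|}},\qquad \ell(C)=\sum_x c_x(C)\log\frac{c_x(C)}{|C|},\qquad r(C)=\ell(C)-\log q(C).$$

These are the marginal likelihood, the maximum log-likelihood and the regret of $C$. The local score of $S$, written $Q^n(X|S)$ in [13], and its maximum log-likelihood are

$$Q(S)=\prod_{C\in\mathcal P(S)}q(C),\qquad L(S)=\sum_{C\in\mathcal P(S)}\ell(C).$$

Splitting a cell never decreases the maximum log-likelihood. We also need a standard estimate of the regret (compare [9]). Put

$$\kappa=(\alpha-1)\min\{\tfrac12,a_1,\dots,a_\alpha\},\qquad \kappa'=(\alpha-1)\max\{\tfrac12,a_1,\dots,a_\alpha\}.$$

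**Lemma 1** There is a constant $K\ge0$, depending only on the prior, such that

$$\kappa\log|C|-K\le r(C)\le\kappa'\log|C|+K .$$

Proof. By Stirling's formula, uniformly in the integer $c\ge0$,

$$\log (a)_c=c\log c-c+(a-\tfrac12)\log(c+1)+O(1). \tag{1}$$

A most frequent value $x'$ in $C$ has $\log(c_{x'}(C)+1)=\log(|C|+1)+O(1)$. Hence

$$r(C)=\sum_{x\ne x'}\Big\{a_x\log(|C|+1)-(a_x-\tfrac12)\log(c_x(C)+1)\Big\}+O(1).$$

Each summand lies between $a_x\log(|C|+1)$ and $\frac12\log(|C|+1)$. ∎

### 2.3 The Parent Set Problem

Our task is to maximize $Q(T)$ over $T\subseteq V$. If an order of the variables is given, solving it once for each variable, with $V$ the set of its predecessors, gives an optimal BN for that order. Without an order, the dynamic programming method [10] needs the maximum over $T\subseteq U$ for every $U\subseteq V$. The bounds of Section 3 can be used in both settings. The running times of Section 4 concern a single maximization.

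### 2.4 Branch and Bound

Suppose that $UB(\Pi)\ge\max_{T\supseteq\Pi}Q(T)$ for all $\Pi$, and let $\mathcal R$ be a nonempty initial family of parent sets. The search is as follows.

1. Set $Q_0=\max_{R\in\mathcal R}Q(R)$ and queue the empty set.
2. Remove a set $\Pi$ from the queue (*visit* it), and replace $Q_0$ by $\max\{Q_0,Q(\Pi)\}$.
3. If $UB(\Pi)\le Q_0$, *cut* $\Pi$. Otherwise, for each $Z\in V$ that splits a cell of $\Pi$, queue $\Pi\cup\{Z\}$ unless it has been queued before.
4. Repeat steps 2 and 3 until the queue is empty.

The final $Q_0$ is optimal. To see this, take an optimal $T$ and add its elements one at a time, as long as one of them splits a cell. This gives a chain from $\emptyset$ to a subset of $T$ with the same score as $T$. Either the end of the chain is visited, or some member is cut, in which case $Q_0\ge Q(T)$.

The main theorem of Suzuki [13] is

$$\max_{T\supseteq\Pi}Q(T)\le Q_{***}(\Pi):=\prod_{C\in\mathcal P(\Pi)}\prod_x\frac{(a_x)_{c_x(C)}}{(A)_{c_x(C)}} . \tag{2}$$

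For our priors, the likelihood argument of Correia et al. [4] gives

$$\max_{T\supseteq\Pi}Q(T)\le Q_{\rm ML}(\Pi):=\exp\Big\{L(V)-\sum_{Y\in\mathcal P(\Pi)}\ \max_{\text{atoms }C\subseteq Y}r(C)\Big\}. \tag{3}$$

Indeed, write the score of each cell of $T$ as an integral over the parameter. Then replace the likelihood of every atom by its maximum, except for one selected atom in each $Y$.

We call a bound *count-based* if it is valid on every data set and its value at $\Pi$ depends on the data only through the values of $X$, the values of $\Pi$, and the partition into atoms. Both (2) and (3) are count-based.

## 3 Improved Bounds

We construct bounds $Q_\dagger$ and $Q_\ddagger$ that satisfy, for $A\ge1/2$,

$$\max_{T\supseteq\Pi}Q(T)\le Q_\ddagger(\Pi)\le Q_\dagger(\Pi,V)\le Q_{***}(\Pi).$$

The bound $Q_\ddagger$ is also available for $A<1/2$, and it never exceeds $Q_{\rm ML}$.

### 3.1 A Closed-Form Bound

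For $\Pi\subseteq U\subseteq V$, define

$$Q_\dagger(\Pi,U):=Q_{***}(\Pi)\,J(U),\qquad J(U):=\frac{Q(U)}{Q_{***}(U)}=\prod_{C\in\mathcal P(U)}\frac{\prod_x(A)_{c_x(C)}}{(A)_{|C|}} .$$

The factor $J(V)$ is computed once, before the search. For binary $X$ and the Jeffreys prior, it is the product of $\binom{|C|}{c_1(C)}^{-1}$ over the atoms $C$. Bounding the fit by that of the largest model is an old idea in regression [7], and it also underlies [4]. Here we show that the Bayesian score itself is a product of two monotone factors.

**Theorem 1** If $A\ge1/2$, then for all data and all $\Pi\subseteq U$,

$$\max_{\Pi\subseteq T\subseteq U}Q(T)\le Q_\dagger(\Pi,U).$$

Proof. Since $Q(T)=Q_{***}(T)J(T)$, it suffices to show that splitting a cell into two parts $C,C'$ does not increase $Q_{***}$ and does not decrease $J$.

The ratio $f(c)=(a_x)_c/(A)_c$ is the product over $l<c$ of the factors $(a_x+l)/(A+l)$, which increase with $l$. Thus $f(c)f(d)\le f(c+d)$, which proves the first claim.

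For the second, write $c_x=c_x(C)$, $d_x=c_x(C')$, $u=|C|$ and $v=|C'|$. The split changes $\log J$ by

$$\Delta=h(u,v)-\sum_x h(c_x,d_x),\qquad h(u,v):=\log\frac{(A)_{u+v}}{(A)_u(A)_v}.$$

Applying $\log(b/a)=\int_0^\infty(e^{-at}-e^{-bt})\,dt/t$ to each term of $h(u,v)=\sum_{l=0}^{u-1}\log\frac{A+v+l}{A+l}$ gives

$$h(u,v)=\int_0^\infty(1-e^{-ut})(1-e^{-vt})\,w(t)\frac{dt}{t^2},\qquad w(t)=e^{-(A-1/2)t}\frac{t/2}{\sinh(t/2)} .$$

For $A\ge1/2$, the function $w$ decreases from $w(0)=1$ to $w(\infty)=0$. We have $\Delta=\int_0^\infty p(t)w(t)\,dt/t^2$, where

$$p(t)=(1-e^{-ut})(1-e^{-vt})\Big\{1-\sum_x\frac{1-e^{-c_xt}}{1-e^{-ut}}\cdot\frac{1-e^{-d_xt}}{1-e^{-vt}}\Big\}.$$

For $0<c\le u$, the ratio $(1-e^{-ct})/(1-e^{-ut})$ is nondecreasing in $t$, because its logarithmic derivative is $c/(e^{ct}-1)-u/(e^{ut}-1)\ge0$. So there is $t_0\in[0,\infty]$ such that $p\ge0$ before $t_0$ and $p\le0$ after it. Consequently, $p(t)w(t)\ge p(t)w(t_0)$ for all $t$.

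Finally, differentiation in $u$ verifies that

$$\int_0^\infty(1-e^{-ut})(1-e^{-vt})\frac{dt}{t^2}=(u+v)\log(u+v)-u\log u-v\log v .$$

Therefore

$$\Delta\ge w(t_0)\int_0^\infty p(t)\frac{dt}{t^2}=w(t_0)\{\ell(C)+\ell(C')-\ell(C\cup C')\}\ge0 .\qquad ∎$$

**Theorem 2** We have $Q_\dagger(\Pi,U)\le Q_{***}(\Pi)$, with strict inequality unless $X$ is constant on every cell of $U$. For every prior with $A<1/2$, the conclusion of Theorem 1 fails on some data set.

Proof. The first statement follows from $(A)_c(A)_d<(A)_{c+d}$ for $c,d\ge1$. For the second, let $U$ have two cells, each with counts $(M,M,0,\dots,0)$. By (1),

$$\log\frac{Q(\emptyset)}{Q_\dagger(\emptyset,U)}=\log J(\emptyset)-\log J(U)=(\tfrac12-A)\log M+O(1),$$

which is positive for large $M$. ∎

### 3.2 An Eigenvalue Bound

The bound $Q_\dagger(\cdot,V)$ is still count-based. To go further, we represent the samples by vectors in such a way that cells become linear functions.

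**Definition** An *embedding of width* $\gamma\ge1$ consists of real vectors $u_1,\dots,u_n$ of norm at most 1, which are determined by the values of the candidates and are constant on atoms. We require that, for every $T\subseteq V$ and any distinct cells $C_1,\dots,C_j$ of $T$, there exist vectors $b_1,\dots,b_j$ with

$$\langle b_l,u_i\rangle=\mathbf 1[i\in C_l]\quad(i\in C_1\cup\dots\cup C_j),\qquad \sum_{l=1}^j\|b_l\|^2\le\gamma j .$$

The algorithm needs only $\gamma$ and the inner products of the $u_i$. It never computes the $b_l$.

Give each candidate a default value. We call the data *$s$-sparse* if at most $s$ candidates differ from their defaults in each sample. Examples are records that list a few faults or purchases out of many possible ones. Every data set is $s$-sparse for some $s$.

**Lemma 2** (a) Any $s$-sparse data set has an embedding of width $6^s$.

(b) Suppose that the candidates are threshold indicators of $d$ numerical attributes, and let $h=\lceil\log_2(N+1)\rceil$. Then there is an embedding of width $\{2h(h+1)\}^d$.

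In both cases, the inner products are computable in polynomial time.

Proof. (a) Let $\sigma(i)$ be the set of non-default (variable, value) pairs of sample $i$. Index the coordinates by sets $B$ of such pairs, and put $u_i(B)=2^{-s/2}\mathbf 1[B\subseteq\sigma(i)]$. Then $\langle u_i,u_{i'}\rangle=2^{|\sigma(i)\cap\sigma(i')|-s}$, so $\|u_i\|\le1$.

Let $\sigma_l$ be the restriction of $\sigma(i)$ to $T$ for $i\in C_l$. The sets $\sigma_1,\dots,\sigma_j$ are distinct. Let $\mathcal F$ be the family of all their subsets. Put $b_l(B)=2^{s/2}(-1)^{|B\setminus\sigma_l|}$ if $\sigma_l\subseteq B\in\mathcal F$, and $b_l(B)=0$ otherwise. For $i\in C_{l'}$,

$$\langle b_l,u_i\rangle=\sum_{\sigma_l\subseteq B\subseteq\sigma_{l'}}(-1)^{|B\setminus\sigma_l|}=\mathbf 1[l=l'] .$$

For each $l'$, there are at most $3^s$ pairs $(\sigma,B)$ with $\sigma\subseteq B\subseteq\sigma_{l'}$. Hence $\sum_l\|b_l\|^2\le2^s3^sj$.

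(b) Identify a sample with the point of $\{0,\dots,2^h-1\}^d$ that records how many thresholds of each attribute it exceeds. Index the coordinates by products of $d$ dyadic intervals. Let $u_i$ be $(h+1)^{-d/2}$ times the indicator of the $(h+1)^d$ products that contain sample $i$. The inner products factor over the attributes. A cell consists of the samples in a box, and a box is a disjoint union of at most $(2h)^d$ dyadic products. Take $b_l$ to be $(h+1)^{d/2}$ times the indicator of these products. ∎

We now define the bound. Fix an embedding of width $\gamma$ and any *reference set* $R\subseteq V$. Let

$$\mathcal G=\{0\}\cup\{\pm2^z: z\in\mathbb Z,\ 1/(2n^2)\le2^z\le n\},$$

so that $|\mathcal G|\le6\log_2n+5$. For $Y\in\mathcal P(R)$, a value $x$, and $t\in\mathcal G$, put

$$H_{Y,x}(t)=\sum_{i\in Y}\Big\{t\,\mathbf 1[x_i=x]-(e^t-1)\frac{c_x(Y)}{|Y|}\Big\}u_iu_i^{\top}.$$

Define

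$$\lambda_{Y,x}=\max_{t\in\mathcal G}\lambda_{\max}(H_{Y,x}(t))\ge0,\qquad \Lambda(R)=4\gamma\max_{Y\in\mathcal P(R)}\sum_x\lambda_{Y,x}.$$

We will show that $\Lambda(R)$ limits the log-likelihood gained per additional cell.

Next, let $\varphi(c)$ be the least regret of a count vector whose total lies between $c$ and $n$. It is nondecreasing, and $\varphi(c)\ge\kappa\log c-K$ by Lemma 1. For a cell $Y$ whose atoms have sizes $n_1\le n_2\le\cdots$, put

$$\Phi_Y(1)=r(Y),\qquad \Phi_Y(j)=\varphi(\lceil|Y|/j\rceil)+\sum_{l=1}^{j-1}\varphi(n_l)\quad(2\le j\le m_Y).$$

With $\nu_Y$ the number of cells of $R$ that meet $Y$, define

$$E(\Pi,R):=L(R)-\Lambda(R)\,m(R)+\sum_{Y\in\mathcal P(\Pi)}\ \max_{1\le j\le m_Y}\{\Lambda(R)\,\nu_Y\,j-\Phi_Y(j)\}. \tag{4}$$

**Theorem 3** For all data, all strongly regular priors, and all $\Pi,R\subseteq V$,

$$\max_{T\supseteq\Pi}Q(T)\le e^{E(\Pi,R)} .$$

The proof rests on the following inequality, which involves no probabilistic assumption.

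**Lemma 3** For every $T\supseteq R$,

$$L(T)\le L(R)+\Lambda(R)\{m(T)-m(R)\}.$$

Proof. Fix $Y\in\mathcal P(R)$. Let $p_x=c_x(Y)/|Y|$, and let $C_1,\dots,C_j$ be the cells of $T$ inside $Y$. The function

$$g_{l,x}(t)=t\,c_x(C_l)-(e^t-1)p_x|C_l|$$

is concave and vanishes at $0$. Its supremum is

$$g^*_{l,x}=c_x(C_l)\log\frac{c_x(C_l)}{p_x|C_l|}-c_x(C_l)+p_x|C_l| ,$$

where the first term is $0$ if $c_x(C_l)=0$. Summing over $l$ and $x$ gives

$$\sum_{l,x}g^*_{l,x}=\sum_l\ell(C_l)-\ell(Y). \tag{5}$$

We claim that $g_{l,x}(t)\ge g^*_{l,x}/2$ for some $t\in\mathcal G$. If $c_x(C_l)=0$, take $t=-1$. Otherwise, the maximizer is

$$t^*=\log\frac{c_x(C_l)\,|Y|}{|C_l|\,c_x(Y)},$$

the logarithm of a ratio of two integers in $[1,n^2]$. If $t^*=0$, take $t=0$. If not, then $n^{-2}\le|t^*|\le2\log n\le n$, so $\mathcal G$ contains a point $t$ with $1/2\le t/t^*\le1$. Concavity then gives the claim.

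An indicator equals its own square. So, for every $t\in\mathcal G$,

$$g_{l,x}(t)=\sum_{i\in Y}\{t\,\mathbf 1[x_i=x]-(e^t-1)p_x\}\langle b_l,u_i\rangle^2=b_l^\top H_{Y,x}(t)\,b_l\le\lambda_{Y,x}\|b_l\|^2 .$$

Thus (5) is at most $2\gamma j\sum_x\lambda_{Y,x}\le\Lambda(R)j/2$. For $j\ge2$, this is at most $\Lambda(R)(j-1)$. For $j=1$, (5) is zero. Summing over $Y$ completes the proof. ∎

Replacing a maximum over exponentially many Boolean objects by an eigenvalue is familiar from spectral sparsification [11] and from the refutation of random constraint systems [2]. Lemma 3 adapts that idea to the cells of parent sets.

Proof of Theorem 3. Let $T\supseteq\Pi$ split each $Y\in\mathcal P(\Pi)$ into $j_Y$ cells. The largest of these has at least $|Y|/j_Y$ samples, and the others contain distinct atoms. Their regrets therefore sum to at least $\Phi_Y(j_Y)$. Moreover, $m(T\cup R)\le\sum_Y\nu_Yj_Y$. Applying Lemma 3 to $T\cup R$, we obtain

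$$\begin{aligned}\log Q(T)&\le L(T\cup R)-\sum_Y\Phi_Y(j_Y)\\&\le L(R)-\Lambda(R)m(R)+\sum_Y\{\Lambda(R)\nu_Yj_Y-\Phi_Y(j_Y)\}\le E(\Pi,R).\qquad ∎\end{aligned}$$

Using the initial family $\mathcal R$ of the search as reference sets, our second bound is

$$Q_\ddagger(\Pi):=\min\Big\{Q_\dagger(\Pi,V),\ Q_{\rm ML}(\Pi),\ \min_{R\in\mathcal R}e^{E(\Pi,R)}\Big\},$$

with $Q_{***}$ in place of $Q_\dagger$ if $A<1/2$. The guarantees in Section 4 all come from the last term.

The bound is computable in time polynomial in $n$, $N$, $\alpha$ and $|\mathcal R|$. Grouping the samples by atoms shows that $H_{Y,x}(t)$ has the same nonzero eigenvalues as $G^{1/2}WG^{1/2}$. Here $G$ is the $m_Y\times m_Y$ Gram matrix of the atoms in $Y$, and $W$ is the diagonal matrix of their summed coefficients. Thus $\Lambda(R)$ is computed once for each $R$, before the search. Upper estimates of the eigenvalues with additive error at most 1 are enough for Theorems 3 to 6.

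For a fixed total, the regret is a sum of functions of the individual counts, so dynamic programming tabulates $\varphi$ in $O(\alpha n^2)$ operations. Given the partitions and the sorted atom sizes, evaluating (4) takes $O(m)$ operations beyond the computation of $Q(\Pi)$.

## 4 Efficiency of the Bounds

We measure efficiency by the number of visited sets, and we evaluate it by analysis rather than by experiment.

The values of the candidates are arbitrary and fixed, and so is an embedding of width $\gamma$. We say that *$X$ depends only on $S$* if $x_1,\dots,x_n$ are independent, and identically distributed within each cell of $S$. This property passes to supersets of $S$.

Let $n/\rho$ be the size of the smallest atom, so that $m\le\rho$. For $0<\delta<1$ and a constant $c>0$, our condition on the sample size is

$$n\ge(2\gamma\rho/\delta)^{c\gamma}. \tag{6}$$

For $s$-sparse data with fixed $s$, this is polynomial in $\rho/\delta$. For thresholds of a fixed number of attributes, it is quasi-polynomial in $N\rho/\delta$. If the samples are drawn independently from a distribution whose positive probabilities are all at least $\mu$, the Chernoff bound gives $\rho\le2/\mu$ except with probability $\mu^{-1}e^{-n\mu/8}$.

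### 4.1 The Size of the Eigenvalues

The first lemma holds for every sample size.

**Lemma 4** If $X$ depends only on $R$, then with probability at least $1-\delta$,

$$\Lambda(R)\le4\alpha\gamma\log(2\alpha m|\mathcal G|/\delta).$$

Proof. Fix $Y$, $x$, $t$ and $\tau>0$. We work in the span of $\{u_i:i\in Y\}$, whose dimension is at most $m_Y$. Condition on $c_x(Y)=d$, and put $p=d/|Y|$. For $B\subseteq Y$, let

$$H(B)=\sum_{i\in Y}\xi_iu_iu_i^\top,\qquad \xi_i=t\,\mathbf 1[i\in B]-(e^t-1)p .$$

Then $H_{Y,x}(t)$ is distributed as $H(B)$ for a uniformly random $d$-subset $B$.

First suppose instead that $B$ contains each $i$ independently with probability $p$. Then

$$\mathbb Ee^{\xi_i}=\{1+p(e^t-1)\}e^{-p(e^t-1)}\le1 .$$

Since $\|u_i\|\le1$, Jensen's inequality gives $\mathbb Ee^{\xi_i\|u_i\|^2}\le1$, that is, $\mathbb E\exp(\xi_iu_iu_i^\top)\preceq I$. Following Ahlswede and Winter [1], we remove the independent summands one at a time, using the Golden–Thompson inequality $\operatorname{tr}e^{P+P'}\le\operatorname{tr}(e^Pe^{P'})$ for symmetric matrices. This gives $\mathbb E\operatorname{tr}e^{H(B)}\le m_Y$. By Markov's inequality, the event $\lambda_{\max}(H(B))>\tau$ has probability at most $m_Ye^{-\tau}$.

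Let $\pi_j$ be the probability of the same event for a uniform $j$-subset, with $p$ held fixed. It is nondecreasing in $j$ if $t\ge0$, and nonincreasing if $t\le0$. A binomial variable with integer mean $d$ has median $d$ [8]. In either case, therefore,

$$m_Ye^{-\tau}\ge\sum_j\Pr(|B|=j)\,\pi_j\ge\pi_d/2 .$$

Since $\sum_Ym_Y=m$, a union bound shows that some $\lambda_{Y,x}$ exceeds $\tau$ with probability at most $2\alpha m|\mathcal G|e^{-\tau}$. Choose $\tau$ to make this equal to $\delta$. ∎

**Lemma 5** Let $\eta>0$ and $\nu\ge1$. There is $c$, depending only on $\eta$, $\nu$ and the prior, with the following property. If (6) holds and $X$ depends only on $R$, then with probability at least $1-\delta$,

$$\Phi_Y(j)-\Lambda(R)\,\nu j\ge(\kappa-\eta)\,j\log n,\qquad r(Y)\le(\kappa'+\eta)\log n$$

for all cells $Y$ of all subsets of $V$ and all $1\le j\le m_Y$.

Proof. Every atom has at least $n/\rho$ samples, and $|Y|/j\ge n/\rho$. Lemma 1 thus gives $\Phi_Y(j)\ge j\{\kappa\log(n/\rho)-K\}$ and $r(Y)\le\kappa'\log n+K$. It remains to make $1$, $\log\rho$ and $\Lambda(R)$ arbitrarily small relative to $\log n$.

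Put $y=(\log n)/\gamma$. By (6), $y\ge c\log(2\gamma\rho/\delta)\ge c\log2$. Hence $1/\log n\le1/(c\log2)$ and $\log\rho/\log n\le1/c$. For $c\ge1$ we have $n\ge2$, so $|\mathcal G|\le16\log n=16\gamma y$. On the event of Lemma 4,

$$\frac{\Lambda(R)}{\log n}\le\frac{4\alpha}{y}\{\log(\gamma\rho/\delta)+\log(32\alpha y)\}\le\frac{4\alpha}{c}+\frac{4\alpha\log(32\alpha y)}{y}.$$

All three ratios tend to zero uniformly as $c\to\infty$. ∎

### 4.2 Exactness and Polynomial Search

At any given superset of the true parents, however large, the bound is exact with high probability.

**Theorem 4** Suppose that $\kappa'<2\kappa$, as is the case for the Jeffreys prior. There is $c$, depending only on the prior, such that if (6) holds and $X$ depends only on $\Pi$, then with probability at least $1-\delta$,

$$e^{E(\Pi,\Pi)}=\max_{T\supseteq\Pi}Q(T)=Q(\Pi).$$

Proof. Apply Lemma 5 with $R=\Pi$, $\nu=1$ and $\eta=(2\kappa-\kappa')/3$. In (4), every $\nu_Y$ equals 1. For $j\ge2$,

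$$\Lambda(\Pi)j-\Phi_Y(j)\le-2(\kappa-\eta)\log n=-(\kappa'+\eta)\log n\le-r(Y)\le\Lambda(\Pi)-\Phi_Y(1).$$

Each maximum in (4) is therefore attained at $j=1$, and $E(\Pi,\Pi)=L(\Pi)-\sum_Yr(Y)=\log Q(\Pi)$. Theorem 3 gives the rest. ∎

In the search, the true parents are unknown. We let $\mathcal R$ consist of all sets with at most $k$ elements. This does not limit the size of the parent sets searched, and the output is optimal for every data set and every $k$.

**Theorem 5** Suppose that $X$ depends only on a set $S$ with $|S|\le k$, and put $D=\lfloor m(S)\kappa'/\kappa\rfloor$. There is $c$, depending only on $m(S)$ and the prior, such that under (6) the following holds with probability at least $1-\delta$. The search with $Q_\ddagger$ cuts every visited set with more than $D$ cells, and it visits at most $(N+1)^D$ sets.

For a fixed prior and bounded $k$ and $m(S)$, the total time is thus polynomial in $n$ and $N$. For the Jeffreys prior, $D=m(S)$, so no set with more cells than the true parent set is expanded.

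Proof. Since $(D+1)\kappa>m(S)\kappa'$, we can choose $0<\eta<\kappa$ with $(D+1)(\kappa-\eta)\ge m(S)(\kappa'+\eta)$. Apply Lemma 5 with $R=S$ and $\nu=m(S)$. Since $\nu_Y\le m(S)$, we obtain for all $\Pi$ simultaneously

$$E(\Pi,S)\le L(S)-m(\Pi)(\kappa-\eta)\log n . \tag{7}$$

Since $S\in\mathcal R$, we also have

$$\log Q_0\ge\log Q(S)\ge L(S)-m(S)(\kappa'+\eta)\log n .$$

Hence $m(\Pi)\ge D+1$ implies $Q_\ddagger(\Pi)\le Q_0$. Each added variable splits a cell, so every visited set has $m(\Pi)\ge|\Pi|+1$. A set that is not cut therefore has at most $D-1$ elements, and a visited set has at most $D$. ∎

### 4.3 Comparison with Count-Based Bounds

Fix $s\ge1$ and $k\ge0$. Consider the data set in which every vector of $\{0,1\}^N$ with at most $s$ ones occurs $M=N^b$ times. Thus $\rho=m=\Theta(N^s)$ and $n=mM$. Let $X$ be binary and depend only on the set $S$ of the first $k$ candidates, with fixed conditional probabilities in $(0,1)$. We use the Jeffreys prior and the embedding of Lemma 2(a).

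**Theorem 6** For every sufficiently large fixed integer $b$, with probability tending to 1 as $N\to\infty$, the search visits

1. at most $(N+1)^{k+1}$ sets with $Q_\ddagger$;
2. all $2^N$ sets with $Q_{***}$;
3. $2^{\Omega(N/(\log N)^{1/s})}$ sets with any count-based bound.

Statements 2 and 3 hold even if $Q_0$ is initialized to the optimal score.

Proof. For large $b$, condition (6) holds with $\gamma=6^s$ and $\delta=1/N$. We work on the event of Theorem 5. Here $m(\Pi)=\sum_{j\le s}\binom{|\Pi|}{j}$ is strictly increasing in $|\Pi|$. So every visited set with more than $k$ elements is cut, which proves statement 1.

By (7) with $\Pi=\emptyset$, no log-score exceeds $L(S)$. Thus $\Pi$ is not cut if $\log UB(\Pi)>L(S)$. Note also that every $Z\notin\Pi$ splits a cell of $\Pi$.

Let $Y$ be the cell of $S$ on which all of $S$ vanishes. It contains $(1-o(1))m$ atoms. Let $p$ be the probability that $X=1$ in this cell. By the law of large numbers, $L(S)\le\ell(Y)=-\Omega(n)$ with probability tending to 1. On the other hand, $Q_{***}(\Pi)$ is a product of at most $2m$ factors $q(C)$ with $\ell(C)=0$. Lemma 1 gives

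$$\log Q_{***}(\Pi)\ge-2m(\kappa'\log n+K)=-o(n).$$

No set is cut, which proves statement 2.

For statement 3, put $v=p(1-p)$. Call an atom in $Y$ *high* if its frequency of $X=1$ is at least $p+\sqrt{v/M}$, and *low* if that frequency is at most $p$. By the central limit theorem, the probabilities of these events tend to $0.158\ldots$ and $1/2$. The atoms are independent. So, with probability tending to 1, there are at least $m/7$ atoms of each kind.

Let $j_0=\lfloor\theta N/(\log N)^{1/s}\rfloor$ for a small constant $\theta>0$, and take any $\Pi$ with $|\Pi|\le j_0$. Choose a set $F$ of $s+1$ candidates outside $\Pi\cup S$. Only $O(m/N)$ atoms have a one in $F$, so at least $m/8$ high atoms and $m/8$ low atoms vanish on $F$. Form the union of these high atoms and the union of these low atoms. In one of the two unions, say $C$, the frequency of $X=1$ differs from that in $Y$ by at least $\frac12\sqrt{v/M}$. Pinsker's inequality gives

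$$\ell(C)+\ell(Y\setminus C)-\ell(Y)\ge2|C|\cdot\frac{v}{4M}\ge\frac{vm}{16}.$$

Now construct a second data set by setting every variable of $F$ to 1 on the samples in $C$. No other sample has $s+1$ ones, and distinct atoms in $C$ remain distinct. Hence the values of $X$, the values of $\Pi$ and the partition into atoms are unchanged. A count-based bound therefore takes the same value at $\Pi$ on both data sets.

In the second data set, $T=\Pi\cup S\cup F$ refines $\mathcal P(S)$ and separates $C$ from $Y\setminus C$. It has at most $2^{k+s+1}(j_0+1)^s$ cells. Since the bound is valid for that data set, Lemma 1 gives

$$\log UB(\Pi)\ge L(S)+\frac{vm}{16}-2^{k+s+1}(j_0+1)^s(\kappa'\log n+K).$$

We have $m=\Theta(N^s)$ and $\log n=O(\log N)$, so the right side exceeds $L(S)$ for small $\theta$ and large $N$. All sets with at most $j_0$ elements are therefore visited, and there are at least $2^{j_0}$ of them. ∎

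The second data set is $(2s+1)$-sparse. Statement 3 thus holds even for bounds that are only required to be valid on $(2s+1)$-sparse data.

## 5 Concluding Remarks

We have tightened the bound $Q_{***}$ of [13] in two steps. The bound $Q_\dagger$ needs one precomputed factor and one extra multiplication per set. The bound $Q_\ddagger$ also uses the way in which the candidates can split the samples. On sparse noisy data, it reduces to polynomial size a search that every count-based bound leaves nearly exponential.

The guarantees of Section 4 have limits. The exponent in (6) is a multiple of $6^s$, so the required sample size is polynomial but very large. We have run no experiments, and we claim no speedup on small benchmark samples such as those of [13]. If all samples are distinct on $V$, then $Q_\dagger(\Pi,V)=Q_{***}(\Pi)$. Also, Theorem 5 does not cover the search over variable orders.

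Three questions remain open: whether the exponent in (6) can be made polynomial in $s$, whether rare atoms can be allowed, and whether an embedding of nearly minimum width can be found efficiently for a given data set.
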